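# When Does a Shared Representation Start to Pay? A Sharp Threshold for Multi-task Linear Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $T$ linear contextual bandit tasks in dimension $d$ that share a low-rank representation, and ask at which round this representation first earns a reward. If arms are picked blindly, the answer is the classical spectral threshold $N_c$. A bandit policy, however, chooses among $K$ arms and can steer its own data. For Gaussian arms and factors, fixed rank, $T$ proportional to $d$ and $K=d^{\alpha+o(1)}$, we prove that the threshold becomes
$$N_c\sqrt{1-e^{-1/\alpha}}.$$
Before this round no policy earns a constant fraction of the optimal reward, and after it an efficient greedy policy does. Thus choosing arms moves the threshold if and only if $K$ grows polynomially in $d$. Moving it also requires order $\log d$ policy updates. For rank one and $K\to\infty$ we determine the optimal Bayes regret with its leading constant, where earlier multi-task bounds were tight only up to logarithmic factors.

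## 1 INTRODUCTION

In a linear contextual bandit, a learner repeatedly picks one of $K$ feature vectors and observes a noisy linear reward. When many such tasks run in parallel and their regression vectors span a space of dimension $r\ll d$, pooling their data reduces regret. Yang et al. (2021) and Cella et al. (2023) give greedy policies whose regret over $N$ rounds is of order $T\sqrt{rN}+\sqrt{rdTN}$, up to logarithms.

These analyses treat the dependence of the data on the policy as an obstacle, to be overcome by showing that the selected arms are about as informative as independent ones. In particular, the noise bound of Cella et al. identifies the second moment of the selected arm with that of an offered arm. For Gaussian arms the two differ in one direction: along the current estimate, greedy selection multiplies the second moment by about $2\log K$.

This discrepancy disappears into the logarithms of a regret bound. But when the estimate has low rank, all tasks amplify the same few directions. A slightly better representation then gives better task coefficients, which in turn give a better representation. We ask whether this feedback lets a bandit policy find the representation earlier than passive data would allow, and by exactly how much.

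**Contributions.** We locate the first round at which a constant fraction of the optimal reward is attainable (Theorem 1). The lower bound covers all policies, without computational restrictions, and a polynomial-time policy matches it. For rank one and $K\to\infty$ we compute the optimal regret to first order (Theorem 2). At the threshold, the reward jumps from zero to that of an oracle which knows all task coefficients. Finally, policies with $o(\log d)$ updates cannot move the threshold at all (Theorem 3).

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $A_+$ for the positive part of a symmetric matrix. The letters $g$ and $Z$ denote standard Gaussian vectors and matrices. "W.h.p." means with probability tending to one as $d\to\infty$. Constants $c,C>0$ may depend on fixed parameters, but not on $d$ or on the policy. We assume throughout that $d$ is large enough.

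## 2 RELATED WORKS

Multi-task bandits with a shared representation are studied by Yang et al. (2021), Hu et al. (2021), Cella et al. (2023) and Lin et al. (2024), among others. Rates for the supervised problem appear in Tripuraneni et al. (2021) and Niu et al. (2024). These results leave constant or logarithmic factors undetermined, so they cannot locate a threshold. For a passively observed low-rank matrix the sharp threshold is classical (Baik et al., 2005; Benaych-Georges and Nadakuditi, 2012; Miolane, 2017).

For a single task with Gaussian arms, Manikantan and Bhattacharjee (2026) show that selection can create outliers in the spectrum of the design, while the limiting posterior error does not depend on the policy. Singhvi et al. (2026) derive the exact Bayes regret in that setting. With a shared representation, the limiting amount of information does depend on the policy.

The closest lower bounds concern adaptive queries to a spiked matrix. Simchowitz et al. (2018) show that the overlap with the spike grows at most geometrically in the number of matrix–vector products, and Kacham and Woodruff (2023) bound the number of rounds of adaptive sensing. From the former we borrow the idea of an induction with truncated likelihood ratios. Their growth exponent is correct up to a constant factor. We need the exact exponent, for a learner that also accumulates a noisy copy of the whole matrix and may query a different direction in every task and round.

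## 3 PROBLEM SETTING

### 3.1 Parallel Linear Contextual Bandits

At round $n$, each task $t\in[T]$ receives a set $\mathcal D_{t,n}$ of $K\ge2$ vectors in $\mathbb R^d$. The policy picks $x_{t,n}\in\mathcal D_{t,n}$ and observes $y_{t,n}=x_{t,n}^\top w_t+\eta_{t,n}$. Let $\mathcal F_n$ be generated by the policy's random seed and everything seen up to round $n$. The choices at round $n$ may depend on $\mathcal F_{n-1}$ and on all current decision sets. The regret is
$$\overline R(T,N)=\sum_{n\le N}\sum_{t\le T}\Big(\max_{x\in\mathcal D_{t,n}}x^\top w_t-x_{t,n}^\top w_t\Big).$$

**Assumption 1 (Arms and noise).** The offered arms are i.i.d. $N(0,I_d)$ and the noise variables are i.i.d. $N(0,\sigma^2)$. Arms, noise and $W=[w_1,\dots,w_T]$ are independent.

A task is *greedy for* $w\neq0$ if it maximizes $x^\top w$, and *blind* if it takes the first arm. We regard blind play as greedy for $0$. Let $\mu$ and $m$ be the first and second moments of the maximum of $K$ independent standard normals. Then $\mu^2\sim m\sim2\log K$ as $K\to\infty$.

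### 3.2 Low-Rank Tasks at the Critical Scale

**Assumption 2 (Low rank).** $W=\theta\,UDV^\top$, where $U\in\mathbb R^{d\times r}$ and $V\in\mathbb R^{T\times r}$ have independent $N(0,1/d)$ and $N(0,1/T)$ entries. The rank $r$ and $D=\mathrm{diag}(\vartheta_1,\dots,\vartheta_r)$ are fixed, with $1=\vartheta_1\ge\dots\ge\vartheta_r>0$.

Set
$$\bar d=\sqrt{dT},\qquad \kappa=\sqrt{d/T},\qquad N_c=\sigma^2\bar d/\theta^2 .$$

**Assumption 3 (Scaling).** As $d\to\infty$, $\kappa$ converges in $(0,\infty)$, $\log K/\log d\to\alpha\in[0,\infty)$, and $N_c\ge d\log^4d$.

After rescaling the rewards we may take $\sigma=1$, and we do so in all constructions and proofs. Expectations include the draw of $W$. The optimal expected reward per round is $G=\mu\,\mathbb E\sum_t\|w_t\|\asymp\mu\theta\sqrt T$. We define the *efficiency* of a policy at round $n$ by
$$\mathrm{eff}_n=\frac1G\,\mathbb E\sum_tx_{t,n}^\top w_t\in[-1,1],\qquad\text{so that}\qquad \mathbb E\overline R(T,N)=G\sum_{n\le N}(1-\mathrm{eff}_n).\tag{1}$$
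For $s\in(0,1)$ put
$$\rho(s)=\frac s{1-s^2},\qquad\beta(s)=2\alpha\int_0^s\rho=\alpha\log\frac1{1-s^2}.$$
Let $s_*=\sqrt{1-e^{-1/\alpha}}$, the solution of $\beta(s)=1$. For $\alpha=0$ we set $s_*=1$.

## 4 LOW-RANK ESTIMATION FROM SELECTED ARMS

The results of this section are proved in Appendices A–C. Throughout, $\gamma\in(0,1/4)$ is a fixed constant.

### 4.1 What Selection Can Do

Let $\Gamma_{t,n}=\mathbb E[x_{t,n}x_{t,n}^\top\mid\mathcal F_{n-1}]$ and $\bar m=(\sqrt{2\log K}+2)^2$. Selection amplifies few directions, each by a factor at most $\bar m$.

**Lemma 1.** The following hold for every policy.

(i) $\|\Gamma_{t,n}\|\le\bar m$ and $\operatorname{tr}(\Gamma_{t,n}-(1+\gamma)I)_+\le(1+1/\gamma)\bar m$.

(ii) Fix a window of $b\ge d\log^{5/2}d$ rounds. With probability at least $1-e^{-d}$, we have $\|\sum_n(x_{t,n}x_{t,n}^\top-\Gamma_{t,n})\|\le\gamma b$ for every task and every initial segment of the window.

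(iii) $\|\mathbb E[x_{t,n}\mid\mathcal F_{n-1}]\|\le\mu$. If the task is greedy for a unit vector $\xi$, this mean is $\mu\xi$ and $\Gamma_{t,n}=I+(m-1)\xi\xi^\top$, where $m\ge1$.

The next lemma converts one stream of Gaussian measurements into another. Its non-adaptive form is classical (Hansen and Torgersen, 1974), and a scalar adaptive form is used by Smith and Thakurta (2022).

**Lemma 2.** Fix an unknown vector $w$. Consider a sequence of *deposits* $(A,Aw+g)$, each with fresh noise, and *requests* $A$. Each matrix may depend on the answers to earlier requests and on independent randomness. As long as the *balance* $\sum_{\rm deposits}A^\top A-\sum_{\rm requests}A^\top A$ stays positive semidefinite, one can answer each request, without knowing $w$, by a vector whose law given the earlier answers is $N(Aw,I)$.

### 4.2 Information Below the Spectral Threshold

A *snapshot of level* $s$ is a matrix
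$$X=\sqrt s\,UDV^\top+Z/\sqrt{\bar d}.$$
It is equivalent to observing $\sqrt{sN_c}\,w_t+g_t$ for every $t$. Snapshots $X,X'$ of levels $s,s'$ with independent noise *pool* into the sufficient statistic $(\sqrt sX+\sqrt{s'}X')/\sqrt{s+s'}$, a snapshot of level $s+s'$. The spectral threshold is level $1$. Define
$$J_a(X)=\begin{pmatrix}(\kappa+a)I_d&-\sqrt a\,X\\-\sqrt a\,X^\top&(\kappa^{-1}+a)I_T\end{pmatrix},\qquad J_a(X)^{-1}=R=\begin{pmatrix}R_{11}&R_{12}\\R_{21}&R_{22}\end{pmatrix}.$$

**Lemma 3.** Fix $0<a\le s<1$ and let $X$ have level $s$. Then $J_a(X)\succeq cI$ w.h.p., and
$$\operatorname{tr}R_{11}=\bar d+O_P(1),\qquad\operatorname{tr}R_{22}=\bar d+O_P(1),\qquad\|R_{12}\|_F^2=\bar d\rho(a)+O_P(1).$$
If $a=s$, then also $U^\top R_{12}V=\mathrm{diag}(\rho(s\vartheta_i))_{i\le r}+O_P(d^{-1/2})$.

A snapshot of level $s<1$ does not reveal $U$. It does turn side information on $V$ into information on $U$, at a rate that cannot exceed $\rho(s)$.

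**Proposition 1.** Fix $s\in(0,1)$, let $X$ have level $s$, and let $k=\lceil d^\gamma\rceil$. There is an event $\Omega_s$, determined by $(U,V,X)$ and holding w.h.p., with the following property. Let $B\in[k^3,d]$. Suppose an observer sees $X$, a noisy copy $\sqrt B\,V+Z'$, and $U^\top\xi_j$ for at most $k^2$ adaptively chosen vectors $\xi_j$. If it outputs $0\preceq M\preceq I_d$ with $\operatorname{tr}M\le k^2$, then
$$\mathbb P\Big(\Omega_s\cap\big\{\|M^{1/2}U\|^2>(1+\gamma)^2\rho(s)B/\bar d\big\}\Big)\le e^{-cB}.$$

## 5 MULTI-TASK BANDITS VIA GREEDY AMPLIFICATION

Our policy works in batches. A *batch of size* $a\ge c/\log d$ lasts $\lceil(1+\gamma)aN_c\rceil$ rounds. Either it is blind, or each task is greedy for its column of a rank-one estimate $\xi h^\top$ with $\|\xi\|\le1$.

By Lemma 1, applied with $\gamma/2$, each task's Gram matrix in a batch dominates $aN_c\Gamma_{t,n}$, except with probability $e^{-d}$. Lemma 2 then extracts a snapshot of level $a$ from a blind batch. From a greedy batch it extracts a snapshot of level $a_1$ and a *probe of strength* $a_2$,
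$$z=\sqrt{a_2N_c}\,W^\top\xi+g,$$
with independent noises, for any $a_1\le a$ and $a_1+a_2\le ma$. If a Gram bound fails, the policy stays blind from then on.

> **Algorithm 1: Greedy Amplification.** Input: $N_c$, $\gamma$, and $s_0>s_*$, with $s_0<1$ if $\alpha>0$.
>
> 1. **Search, if $\alpha>0$.** Draw $h\sim N(0,I_T)$, set $L=\lfloor m-1\rfloor$, and play a blind batch of size $\gamma$. For $\ell=1,\dots,\lfloor s_0/\gamma\rfloor$:
>    - Pool all snapshots into $X$, of level $a=\ell\gamma$. With $R=J_a(X)^{-1}$, set
>    $$F=\frac{R_{12}}{(1+\gamma)\sqrt{\bar d\rho(a)}},\qquad\omega=\frac{\gamma\rho(a)}{(1+\gamma)^2}.$$
>    - Repeat $L$ times. Set $\xi=Fh$. If $\|\xi\|>1$, freeze $h$ and play all remaining search batches blind. Otherwise play a batch of size $\gamma/L$ greedy for $\xi h^\top$, extract a snapshot of level $\gamma/L$ and a probe $z$ of strength $\gamma$, and set $h\leftarrow(h+\sqrt\omega\,z)/\sqrt{1+\omega}$.
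>
>    **Search, if $\alpha=0$.** Play a blind batch of size $s_0$, and let $h$ be the top right singular vector of its snapshot.
> 2. **Lock.** Play a blind batch of size $\gamma$, with snapshot $X'$, and set $\xi=X'h/\|X'h\|$. Play a batch of size $\gamma$ greedy for $\xi h^\top$, and extract a probe $z$ of strength $m\gamma$.
> 3. **Exploit.** Be greedy for $\xi z^\top$ from now on.

The policy runs in polynomial time and uses neither $r$ nor $D$.

### 5.1 The Threshold and the Regret

**Theorem 1.** Let Assumptions 1–3 hold.

(a) Fix $s\in(0,1)$ and $\epsilon>0$. Uniformly over policies and $\mathcal F_{\lfloor sN_c\rfloor}$-measurable unit vectors $\xi$,
$$\mathbb P\big(\|U^\top\xi\|^2>d^{\beta(s)-1+\epsilon}\big)\to0 .$$
If $s<s_*$, then $\max_{n\le sN_c}|\mathrm{eff}_n|\to0$ uniformly over policies.

(b) If $s>s_*$, then Algorithm 1 with suitable constants $s_0,\gamma$ has $\mathrm{eff}_n\ge c$ for all $n\ge sN_c$.

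*Proof sketch.* The formula comes from the following heuristic. Suppose that at time $sN_c$ the coefficients $V$ are known with precision $B$. The best available direction then has squared overlap $\rho(s)B/\bar d$ with $U$. Being greedy along it for $N_c\,ds$ rounds adds $m\rho(s)B\,ds$ to the precision. So $B$ grows from order one to $(1-s^2)^{-m/2}\approx d^{\beta(s)}$, and the representation becomes useful when $B\approx d$.

Algorithm 1 realizes this growth through an exactly linear recursion (Appendix E). For the converse (Appendix D), we reveal $U$ on the few directions that the tasks jointly amplify most. Measurements in these directions are then only side information on $V$, and Proposition 1 applies. A change of measure removes all other amplified measurements, at a cost $e^{o(B)}$ that is absorbed by the bound $e^{-cB}$. ∎

**Theorem 2.** Let Assumptions 1–3 hold with $r=1$ and $K\to\infty$, and let $N/N_c\to S\in(0,\infty)$. Then
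$$\inf_{\rm policies}\mathbb E\overline R(T,N)=(1+o(1))\;2\theta N_c\sqrt{\frac{T\log K}\pi}\left(S-\int_{s_*}^{\max(S,s_*)}\sqrt{\frac s{s+\kappa}}\,ds\right).$$
A polynomial-time policy comes within any fixed factor $1+\epsilon$ of this value.

Call a policy *$\nu$-batched* if time is split into $\nu$ deterministic intervals, and in each of them every task is greedy for a vector chosen at the start of the interval.

**Theorem 3.** Let Assumptions 1–3 hold, with any $\alpha$. For $\nu$-batched policies with $\nu=o(\log d)$, Theorem 1(a) holds with $\beta$ replaced by $0$ and $s_*$ replaced by $1$.

### 5.2 Result Discussion

**Advantage over passive sampling.** For fixed or polylogarithmic $K$, no policy gains before $N_c$. For $K=\sqrt d$, $d$ and $d^2$, the threshold is about $0.93N_c$, $0.80N_c$ and $0.63N_c$. The gain requires acting on estimates whose overlap with the truth still tends to zero. Indeed, by Theorem 3, a policy that stays blind until it has a nontrivial estimate must wait until $N_c$.

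**Matching the oracle.** In Theorem 2, $\sqrt{s/(s+\kappa)}$ is the best efficiency of a policy that is told $V$. Ignorance of $V$ therefore costs all the reward before $s_*$, and nothing to first order afterwards. For $K=T=d$, the efficiency jumps from $0$ to about $0.67$.

**Comparison to earlier guarantees.** The regret in Theorem 2 is of order $\sigma T\sqrt{N\log K}$, so these instances attain the minimax rate of Yang et al. (2021) and Cella et al. (2023). On them, we determine both the logarithmic factor and the constant. The MLinGreedy policy of Yang et al. has $\lceil\log_2\log_2N\rceil$ epochs. When $\alpha>0$ and $N$ is polynomial in $d$, Theorem 3 shows that it misses the threshold. The $O(\log d)$ updates of Algorithm 1 are then optimal in order.

## 6 LIMITATIONS AND FUTURE WORK

We have determined how much the choice of arms accelerates the discovery of a shared representation. The results are asymptotic, and we expect convergence to be slow. They assume Gaussian arms and factors, and Algorithm 1 needs to know $\sigma$ and $N_c$.

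We have not treated $N_c\ll d$, nor located the threshold of the trace-norm policy of Cella et al. under its best tuning. For $r>1$, or for bounded $K$, the exact regret after $s_*$ also remains open. When $r>1$ the directions compete for the same amplification, so they may have to be found one at a time.

## References

Z. D. Bai and J. W. Silverstein (2004). CLT for linear spectral statistics of large-dimensional sample covariance matrices. *Ann. Probab.* 32.

J. Baik, G. Ben Arous and S. Péché (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.* 33.

J. Baik and J. O. Lee (2020). Free energy of bipartite spherical Sherrington–Kirkpatrick model. *Ann. Inst. H. Poincaré Probab. Statist.* 56.

F. Benaych-Georges and R. R. Nadakuditi (2012). The singular values and vectors of low rank perturbations of large rectangular random matrices. *J. Multivariate Anal.* 111. Numbering as in arXiv:1103.2221.

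L. Cella, K. Lounici, G. Pacreau and M. Pontil (2023). Multi-task representation learning with stochastic linear bandits. *AISTATS*. arXiv:2202.10066.

O. H. Hansen and E. N. Torgersen (1974). Comparison of linear normal experiments. *Ann. Statist.* 2.

J. Hu, X. Chen, C. Jin, L. Li and L. Wang (2021). Near-optimal representation learning for linear bandits and linear RL. *ICML*.

P. Kacham and D. P. Woodruff (2023). Lower bounds on adaptive sensing for matrix recovery. arXiv:2311.17281.

J. Lin, S. Moothedath and N. Vaswani (2024). Fast and sample efficient multi-task representation learning in stochastic contextual bandits. arXiv:2410.02068.

S. Manikantan and A. Bhattacharjee (2026). Adaptive random matrices in Gaussian bandits: spectral universality and selection-induced outliers. arXiv:2609.30321.

L. Miolane (2017). Fundamental limits of low-rank matrix estimation: the non-symmetric case. arXiv:1702.00473.

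X. Niu, L. Su, J. Xu and P. Yang (2024). Collaborative learning with shared linear representations: statistical rates and optimal algorithms. arXiv:2409.04919.

M. Simchowitz, A. El Alaoui and B. Recht (2018). Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*.

P. Singhvi, Y. Zou and A. Bhattacharjee (2026). Exact Bayes regret and asymptotic optimality in high-dimensional Gaussian bandits. arXiv:2609.28718.

A. Smith and A. Thakurta (2022). Fully adaptive composition for Gaussian differential privacy. arXiv:2210.17520.

N. Tripuraneni, C. Jin and M. Jordan (2021). Provable meta-learning of linear representations. *ICML*.

J. Yang, W. Hu, J. D. Lee and S. S. Du (2021). Impact of representation learning in linear bandits. *ICLR*.

# APPENDIX

- Appendices A and B prove Lemmas 1–3.
- Appendix C proves Proposition 1.
- Appendices D and E prove the two parts of Theorem 1.
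- Appendices F and G prove Theorems 2 and 3.

We write $u_i,v_i$ for the columns of $U,V$, and $v^t\in\mathbb R^r$ for the rows of $V$. We repeatedly use Gaussian concentration in the form
$$\mathbb P\big(\|N(0,\Sigma)\|>\sqrt{\operatorname{tr}\Sigma}+y\sqrt{\|\Sigma\|}\big)\le e^{-y^2/2}.\tag{2}$$

## A PROOF OF LEMMAS 1 AND 2

**Lemma 1.** (i) Let $P$ be a projection of rank $j$. The variable $\max_{x\in\mathcal D_{t,n}}\|Px\|$ is a 1-Lipschitz function of the arms. Its mean is at most $\sqrt j+\sqrt{2\log K}$ and its variance is at most $1$. Hence
$$\operatorname{tr}(P\Gamma_{t,n})\le\mathbb E\max_{x\in\mathcal D_{t,n}}\|Px\|^2\le(\sqrt j+\sqrt{2\log K}+1)^2\le(1+\gamma)j+(1+1/\gamma)\bar m.\tag{3}$$
The middle bound with $j=1$ gives the first claim. For the second, let $P$ project onto the eigenspaces with eigenvalue above $1+\gamma$.

(ii) For a unit vector $\xi$, we have $(\xi^\top x_{t,n})^2\le\max_{x\in\mathcal D_{t,n}}(\xi^\top x)^2$. Its conditional sub-exponential norm is thus at most $C\log K$. By the maximal Bernstein inequality for martingales, some centered partial sum exceeds $\gamma b/2$ in modulus with probability at most $2\exp(-cb/\log^2K)$. Take a union bound over the tasks and over a $1/4$-net of size $9^d$.

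(iii) For a unit vector $\xi$, the conditional mean of $\xi^\top x_{t,n}$ is at most $\mathbb E\max_x\xi^\top x=\mu$. Under greedy play, $\xi^\top x_{t,n}$ is this maximum, and the orthogonal component is an independent standard Gaussian. With $\phi,\Phi$ the normal density and distribution function, integration by parts gives $m=1+K(K-1)\int y\,\phi(y)^2\Phi(y)^{K-2}dy$. The integral is nonnegative because $\Phi$ is increasing. ∎

**Lemma 2.** Let $\Sigma$ be the balance. We maintain a vector $\psi$ whose law, given the answers so far, is $N(\Sigma w,\Sigma)$. A deposit adds $A^\top(Aw+g)$ to $\psi$, which preserves this property.

For a request with $A^\top A\preceq\Sigma$, we have $A\Sigma^+\Sigma=A$ and $A\Sigma^+A^\top\preceq I$, where $\Sigma^+$ is the pseudo-inverse. Answer
$$y=A\Sigma^+\psi+N(0,I-A\Sigma^+A^\top),$$
and replace $\psi$ by $\psi-A^\top y$. Then $y\sim N(Aw,I)$ and $\mathrm{Cov}(\psi,y)=A^\top$. So $\psi-A^\top y$ is independent of $y$, with mean $(\Sigma-A^\top A)w$ and covariance $\Sigma-A^\top A$. ∎

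## B PROOF OF LEMMA 3

We use two standard facts. First, $\|Z\|/\sqrt T-(1+\kappa)\to0$ in probability. Second, let $f$ be analytic and uniformly bounded on a fixed complex neighbourhood of $[0,(1+\lim\kappa)^2]$. Then $\operatorname{tr}f(ZZ^\top/T)$ differs by $O_P(1)$ from $d$ times the integral of $f$ under the Marchenko–Pastur law of ratio $d/T$ (Bai and Silverstein, 2004, Theorem 1.1 and Lemma 1.1).

**Pure noise.** Let $X_0=Z/\sqrt{\bar d}$, $J^0=J_a(X_0)$, $R^0=(J^0)^{-1}$ and $\zeta=\kappa+\kappa^{-1}+a+a^{-1}$. We have $(\kappa+a)(\kappa^{-1}+a)=a\zeta$, while $\|X_0\|^2=\kappa+\kappa^{-1}+2+o_P(1)$ stays below $\zeta$. So $J^0\succeq cI$ w.h.p., and
$$R^0_{11}=\frac{\kappa^{-1}+a}a(\zeta-X_0X_0^\top)^{-1},\qquad R^0_{12}=a^{-1/2}(\zeta-X_0X_0^\top)^{-1}X_0.$$
Let $\lambda$ follow the Marchenko–Pastur law scaled to match $X_0X_0^\top$. Its Stieltjes transform gives
$$\mathbb E\frac1{\zeta-\lambda}=\frac a{1+\kappa a},\qquad\mathbb E\frac\lambda{\zeta-\lambda}=\frac a\kappa,\qquad\mathbb E\frac\lambda{(\zeta-\lambda)^2}=\frac{a^2}{\kappa(1-a^2)}.$$
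The third identity follows by differentiating the second in $a$. Since $d/\kappa=\bar d$, the claims on $\operatorname{tr}R_{11}$ and $\|R_{12}\|_F^2$ hold for $R^0$. Exchanging $d$ and $T$ gives the claim on $\operatorname{tr}R_{22}$.

**Adding the signal.** Write $J_a(X)=J^0-\mathcal U\Theta\,\mathcal U^\top$, where
$$\mathcal U=\begin{pmatrix}U&0\\0&V\end{pmatrix},\qquad\Theta=\sqrt{as}\begin{pmatrix}0&D\\D&0\end{pmatrix}.$$
As $U,V$ are independent of $Z$, Chebyshev's inequality gives
$$\mathcal U^\top R^0\mathcal U=\mathrm{diag}(\kappa^{-1}I_r,\kappa I_r)+O_P(d^{-1/2}).$$
The nonzero eigenvalues of $(R^0)^{1/2}\mathcal U\Theta\,\mathcal U^\top(R^0)^{1/2}$ are those of $\Theta\,\mathcal U^\top R^0\mathcal U$. They converge to $\pm\sqrt{as}\,\vartheta_i\in(-1,1)$. Thus $J_a(X)\succeq cJ^0$ w.h.p.

It follows that $R-R^0$ has rank at most $2r$ and bounded norm, so the traces and $\|R_{12}\|_F^2$ change by $O(1)$. Finally, Woodbury's identity gives $(\mathcal U^\top R\,\mathcal U)^{-1}=(\mathcal U^\top R^0\mathcal U)^{-1}-\Theta$. For $a=s$, and up to $O_P(d^{-1/2})$, this matrix splits into the blocks
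$$\begin{pmatrix}\kappa&-s\vartheta_i\\-s\vartheta_i&\kappa^{-1}\end{pmatrix}.$$
Their inverses have off-diagonal entry $\rho(s\vartheta_i)$. ∎

## C PROOF OF PROPOSITION 1

**Replacing the posterior by a Gaussian.** This step adapts the usual Gaussian representation of spherical spin glasses (see Baik and Lee, 2020). Let $R^{(i)}=J_{s\vartheta_i^2}(X)^{-1}$. Call $X$ *regular* if for every $i$:

- $0\prec R^{(i)}\preceq CI$;
- both diagonal blocks of $R^{(i)}$ have trace within $\log d$ of $\bar d$;
- $\|R^{(i)}_{12}\|_F^2\le\bar d\rho(s)+\log d$.

Put $E_U=U^\top U-I$ and $E_V=V^\top V-I$, and let $\mathcal T$ be the event that both have squared Frobenius norm at most $(\log d)/d$. Set $\Omega_s=\{X\text{ regular}\}\cap\mathcal T$. It holds w.h.p., by Lemma 3, the monotonicity of $\rho$ and Chebyshev's inequality.

Fix a regular $X$. Up to a constant, the log-posterior of $(U,V)$ is
$$-\frac{\bar d}2\Big(\kappa\|U\|_F^2+\kappa^{-1}\|V\|_F^2-2\sqrt s\sum_i\vartheta_iu_i^\top Xv_i+s\|UDV^\top\|_F^2\Big).$$
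Moreover,
$$\|UDV^\top\|_F^2=\sum_i\vartheta_i^2(\|u_i\|^2+\|v_i\|^2-1)+\operatorname{tr}(DE_UDE_V).$$
Let $\mathcal N$ be the law under which the pairs $(u_i,v_i)$ are independent $N(0,R^{(i)}/\bar d)$. The posterior is then $\mathcal N$ reweighted by $\exp(-\frac{s\bar d}2\operatorname{tr}(DE_UDE_V))$.

On $\mathcal T$ this weight lies in $[d^{-C},d^C]$. Under $\mathcal N$, the entries of $E_U,E_V$ have mean $O((\log d)/d)$ and variance $O(1/d)$, so $\mathcal N(\mathcal T)\ge1/2$. The posterior restricted to $\mathcal T$ is therefore at most $2d^{2C}\mathcal N$. Since $B\ge d^{3\gamma}$, it suffices to prove the bound when $(U,V)\sim\mathcal N$.

**The Gaussian case.** Write $U=\widehat U+U'$, where $\widehat U=\mathbb E[U\mid\sqrt BV+Z']$. The columns of $\widehat U$ are independent centered Gaussians. Column $i$ has covariance
$$\bar d^{-2}R^{(i)}_{12}\big(R^{(i)}_{22}/\bar d+I/B\big)^{-1}R^{(i)}_{21}\preceq B\bar d^{-2}R^{(i)}_{12}R^{(i)}_{21}.$$
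For a unit vector $b\in\mathbb R^r$, the covariance of $\widehat Ub$ thus has trace at most $(1+o(1))\rho(s)B/\bar d$ and norm at most $CB/d^2$. Apply (2) with $y=c\sqrt d$ on a sufficiently fine net of the unit sphere of $\mathbb R^r$. This gives
$$\|\widehat U\|\le(1+\gamma/2)\sqrt{\rho(s)B/\bar d},$$
except with probability $Ce^{-cd}$.

The residual $U'$ is independent of $\sqrt BV+Z'$, and $\mathrm{vec}\,U'=\Sigma^{1/2}g$ with $\|\Sigma\|\le C/d$. Condition on $\sqrt BV+Z'$ and on the observer's seed. The queries then reveal at most $rk^2$ adaptively chosen linear forms of $g$. Orthonormalize them in order, and let $\Pi$ project onto their span.

The variable $\|\Pi g\|^2$ is stochastically at most $\chi^2_{rk^2}$. Given all observations, $M$ is fixed and $(I-\Pi)g\sim N(0,I-\Pi)$. Using $M\preceq I$, $\operatorname{tr}M\le k^2$ and (2) on both parts,
$$\|M^{1/2}U'\|_F\le C(k+y)/\sqrt d,$$
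except with probability $2e^{-y^2/2}$. Take $y=c\sqrt B$ with $c$ small. Since $k^2\le B/k$, the right side is at most $(\gamma/2)\sqrt{\rho(s)B/\bar d}$. Adding the two bounds and using $B\le d$ finishes the proof. ∎

## D PROOF OF THEOREM 1(a)

The overlap bound is trivial if $\beta(s)\ge1$. Otherwise choose $\gamma$ so small that $s+4\gamma<1$ and
$$\beta':=3\gamma+(1+\gamma)^3\beta(s+4\gamma)<\min\{1,\beta(s)+\epsilon\}.$$
Let $k=\lceil d^\gamma\rceil$. For $e\le\bar e:=\lceil sk\rceil$, *epoch* $e$ consists of the rounds in $((e-1)N_c/k,\,eN_c/k]$. It has at most $(1+\gamma)N_c/k$ rounds. Let $s_e$ be the least multiple of $\gamma$ that is at least $e/k+2\gamma$. These levels lie in $(0,1)$ and take at most $1/\gamma$ values.

**Step 1: an auxiliary experiment.** Consider a learner whose snapshot is raised to level $s_e$, by pooling, at the start of epoch $e$. At round $n$ it also chooses matrices $H_{t,n}\succeq0$ and observes
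$$o_{t,n}=H_{t,n}^{1/2}w_t+g_{t,n}.\tag{4}$$
This learner can simulate the given policy. It draws the decision sets itself, computes $\Gamma_{t,n}$ from the simulated history, and chooses $H_{t,n}=(\Gamma_{t,n}-(1+\gamma)I)_+$. Conditionally on $W$, it uses Lemma 2, depositing the snapshot increments and the $o_{t,n}$, and requesting the rewards.

After round $n$ of epoch $e$, the balance of task $t$ is
$$s_eN_cI+\sum_{i\le n}(H_{t,i}-x_{t,i}x_{t,i}^\top)\succeq\gamma N_cI+\sum_{i\le n}(\Gamma_{t,i}-x_{t,i}x_{t,i}^\top).$$
The simulation is exact until some balance fails to be positive semidefinite. After that, the learner feeds the policy zero rewards. By Lemma 1(ii), failure has probability at most $e^{-d}$.

It therefore suffices to prove the overlap bound in this experiment, whose law we call $\mathbb P$. All internal randomness is part of the learner's seed. By Lemma 1(i), $\|H_{t,n}\|\le\bar m$ and $\operatorname{tr}H_{t,n}\le C\log d$.

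**Step 2: heavy directions.** Define
$$\overline H_e=\frac1{TN_c}\sum_{n\in\text{epoch }e}\ \sum_tH_{t,n},\qquad\text{so that}\qquad\operatorname{tr}\overline H_e\le\tau:=\frac{C\log d}k.$$
Let $\mathcal S_1=\{0\}$, and let $\mathcal S_{e+1}$ be spanned by $\mathcal S_e$ and the top $k$ eigenvectors of $\overline H_e$. To the last space $\mathcal S_{\bar e+1}$ we also add the vector $\xi$ of the theorem. All these spaces have dimension at most $k^2$. Let $P_e$ project onto $\mathcal S_e$, and put
$$A_e=\sum_{j\le e}(I-P_j)\overline H_j(I-P_j).$$
We claim that
$$\operatorname{tr}A_e\le k\tau,\qquad\|A_e\|\le2\tau.\tag{5}$$
The trace bound is immediate. For the norm, split $\overline H_j$ into its top-$k$ part and a remainder of norm at most $\tau/k$. The remainders contribute at most $\tau$ in total. After projection, the top part has norm at most $\tau$ and range in $\mathcal S_{j+1}\cap\mathcal S_j^\perp$. These spaces are mutually orthogonal, so the top parts also contribute at most $\tau$.

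**Step 3: a deterministic envelope.** Set $B_0=k^3$, $q_1=0$ and
$$B_e=B_{e-1}+\frac{(1+\gamma)\bar m\bar d}k\,q_e,\qquad p_e=\frac{(1+\gamma)^2\rho(s_e)B_e}{\bar d},\qquad q_{e+1}=p_e.\tag{6}$$
Then $B_{e+1}=B_e\big(1+(1+\gamma)^3\bar m\rho(s_e)/k\big)$. Since $\rho$ is increasing and $\bar m=(2\alpha+o(1))\log d$,
$$k^3\le B_e\le k^3\exp\Big((1+\gamma)^3\bar m\int_0^{s+4\gamma}\rho\Big)=d^{\beta'+o(1)}\le d\qquad(e\le\bar e).$$
Let $\mathcal H_0$ be the event that all $\Omega_{s_e}$ hold and $\max_t\|v^t\|^2\le C(\log d)/T$. It holds w.h.p. Define
$$\mathcal H_e=\mathcal H_{e-1}\cap\big\{\|P_{e+1}U\|^2\le q_{e+1},\ \ \|A_e^{1/2}U\|^2\le2\tau p_e\big\}.$$
On $\mathcal H_{\bar e}$ we have $\|U^\top\xi\|^2\le p_{\bar e}\le d^{\beta'-1+o(1)}$. It remains to bound $\mathbb P(\mathcal H_{e-1}\setminus\mathcal H_e)$.

**Step 4: heavy measurements only.** Let $\mathbb Q$ be the law of the same learner when, in each epoch $j$, (4) is replaced by
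$$o_{t,n}=H_{t,n}^{1/2}P_jw_t+g_{t,n}=\big(\theta H_{t,n}^{1/2}P_jUD\big)v^t+g_{t,n}.\tag{7}$$
Fix $e$. The observer of Proposition 1, with level $s_e$ and $B=B_e$, can simulate this experiment through epoch $e$ as follows.

- It generates the earlier snapshots from the pooled one, by sufficiency.
- At the start of epoch $j$, it learns $P_jU$ through its queries. If $\|P_jU\|^2>q_j$, it halts and outputs $0$. This does not happen on $\mathcal H_{e-1}$.
- It produces (7) by Lemma 2 from the single deposit $\sqrt{B_e}V+Z'$. The lemma is applied conditionally on $U$, $V$, the snapshots and the learner's seed.

The deposit suffices, because by (6) the requests of each task sum to at most
$$\sum_{j\le e}\frac{(1+\gamma)N_c}k\,\theta^2\bar mq_j\,I_r\preceq B_eI_r.$$
Both $M=P_{e+1}$ and, by (5), $M=A_e/(2\tau)$ are admissible outputs. Proposition 1 gives
$$\mathbb Q(\mathcal H_{e-1}\setminus\mathcal H_e)\le2e^{-cB_e}.\tag{8}$$

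**Step 5: restoring the other measurements.** At round $n$ of epoch $j$, the means in (4) and (7) differ by $\Delta_n=(H_{t,n}^{1/2}(I-P_j)w_t)_{t\le T}$. Given $U$, $V$, the snapshots and the seed, $\Delta_n$ is determined by the earlier observations. Summing through epoch $e$, on $\mathcal H_e$,
$$\sum_n\|\Delta_n\|^2\le\theta^2\max_t\|v^t\|^2\,TN_c\operatorname{tr}(U^\top A_eU)\le C\bar d\tau p_e\log d\le\Lambda:=\frac{CB_e\log^2d}k.$$
On $\mathcal H_{e-1}$ the same bound holds for the sum through epoch $e-1$, because $B_{e-1}\le B_e$.

Let $\mathbb P'$ use (4) at round $n$ if $\sum_{i\le n}\|\Delta_i\|^2\le\Lambda$, and (7) otherwise. The event $\mathcal H_j$ is determined by the end of epoch $j$. For $j\in\{e-1,e\}$, no truncation has occurred on it by then, so $\mathbb P'(\mathcal H_j)=\mathbb P(\mathcal H_j)$.

Write $\Delta'_n$ for the truncated shifts and $g_n$ for the noise in (7). Then
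$$\Big(\frac{d\mathbb P'}{d\mathbb Q}\Big)^2=\exp\Big(\sum_n\big(2\langle\Delta_n',g_n\rangle-2\|\Delta'_n\|^2\big)\Big)\exp\Big(\sum_n\|\Delta_n'\|^2\Big).$$
The first factor has $\mathbb Q$-mean one, and the second is at most $e^\Lambda$. By Cauchy–Schwarz, (8) and $\Lambda=o(B_e)$,
$$\mathbb P(\mathcal H_{e-1}\setminus\mathcal H_e)\le(2e^{\Lambda-cB_e})^{1/2}\le e^{-ck^3}.$$
Summing over $e\le k$ proves the overlap bound.

**Step 6: rewards.** Let $s<s_*$ and $n\le sN_c$. Put $\widehat w_t=\mathbb E[w_t\mid\mathcal F_{n-1}]$, and let $\xi_t$ be its direction, chosen arbitrarily if $\widehat w_t=0$. Given $\mathcal F_{n-1}$, the arm $x_{t,n}$ is independent of $W$. By Lemma 1(iii),
$$|\mathbb Ex_{t,n}^\top w_t|\le\mu\,\mathbb E\|\widehat w_t\|=\mu\,\mathbb E\,\xi_t^\top w_t\le\mu\theta\sqrt{r/T}\,\big(\mathbb E\|U^\top\xi_t\|^2\big)^{1/2}.$$
The last expectation tends to zero uniformly, by the overlap bound and $\mathbb E\|U\|^4\le C$. Sum over $t$ and divide by $G\ge c\mu\theta\sqrt T$. ∎

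## E PROOF OF THEOREM 1(b)

There are $O(\log d)$ batches, so all Gram bounds hold w.h.p. We may therefore analyze the ideal process in which every snapshot and probe has fresh Gaussian noise. Events of probability $o(1)$ change $\mathrm{eff}_n$ by $o(1)$, by Lemma 1(iii) and Cauchy–Schwarz.

The first two stages end by round $(1+\gamma)(s_0+3\gamma)N_c+O(\log d)$. Choose $s_0\in(s_*,s)$, below $1$ if $\alpha>0$, and then $\gamma$ small enough for this round to precede $sN_c$. We first show that the search ends with
$$\|V^\top h\|\ge c\|h\|\quad\text{w.h.p.}\tag{9}$$

**Search when $\alpha=0$.** Here $s_0>1$. At any fixed level above $1$, the projection of a snapshot's top right singular vector onto the range of $V$ has norm converging to a positive constant (Benaych-Georges and Nadakuditi, 2012, Theorem 2.9 and Section 3.1). This gives (9).

**Search when $\alpha>0$.** Let $h_0,\dots,h_{j_*}$ be the iterates obtained by ignoring the freezing rule, where $j_*=L\lfloor s_0/\gamma\rfloor=O(\log d)$. They agree with the algorithm's iterates until it freezes. With $F,\omega$ taking their values at step $j$,
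$$h_j=\Psi_jh_{j-1}+\sqrt{\frac\omega{1+\omega}}\,g_j,\qquad\Psi_j=\frac{I+\sqrt{\omega\gamma\bar d}\;VDU^\top F}{\sqrt{1+\omega}}.$$
Hence $h_j=\tilde g_j+Vb_j$ for some $b_j\in\mathbb R^r$, where $\tilde g_0=h_0$ and $\tilde g_j=(\tilde g_{j-1}+\sqrt\omega g_j)/\sqrt{1+\omega}$. Each $\tilde g_j$ is standard Gaussian and independent of $U$, $V$ and the snapshots.

The number of matrices $F$ is bounded. By Lemma 3, each has $\|F\|_F=(1+\gamma)^{-1}+o_P(1)$, and $\|F\|\le C/\sqrt d$ w.h.p. By (2), w.h.p., for all $j$ and all $F$,
$$\|\tilde g_j\|\le2\sqrt T,\qquad\|V^\top\tilde g_j\|\le\log d,\qquad\|F\tilde g_j\|\le1-\gamma/3.\tag{10}$$
Next, $\Psi_jV=V\Upsilon_j$, where by Lemma 3
$$\Upsilon_j=\frac{I_r+\omega\,\mathrm{diag}\big(\vartheta_i\rho(a\vartheta_i)/\rho(a)\big)}{\sqrt{1+\omega}}+O_P(d^{-1/2}).$$
The largest entry of this diagonal matrix is the first, and it equals $\sqrt{1+\omega}$. Since $j_*d^{-1/2}\to0$ and $V^\top V\to I$, w.h.p.
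$$\|\Psi_{j_*}\cdots\Psi_1\|\ge\frac14\exp\Big(\frac L2\sum_{\ell\le s_0/\gamma}\log\Big(1+\frac{\gamma\rho(\ell\gamma)}{(1+\gamma)^2}\Big)\Big).$$
As $\gamma\to0$, the sum tends to $\int_0^{s_0}\rho=\beta(s_0)/(2\alpha)>1/(2\alpha)$. Also $L\sim2\alpha\log d$. For small $\gamma$, the right side therefore exceeds $d^{1/2+c}$.

Given $U$, $V$ and the snapshots, $h_{j_*}$ is the sum of $\Psi_{j_*}\cdots\Psi_1h_0$ and an independent centered Gaussian. In some direction its standard deviation is thus at least $d^{1/2+c}$, so $\|h_{j_*}\|\ge3\sqrt T$ w.h.p.

If the algorithm never freezes, (10) gives $\|Vb_{j_*}\|\ge\sqrt T$. If it freezes at $h_j$, (10) gives $\|FVb_j\|>\gamma/3$, so $\|Vb_j\|\ge c\sqrt d$. In both cases (9) follows from (10).

**Lock and exploit.** Let $\bar h=h/\|h\|$. Since $X'$ has fresh noise, $X'\bar h=\sqrt\gamma\,UDV^\top\bar h+g/\sqrt{\bar d}$ with $g$ independent of $(U,V,h)$. By (9), $\|X'\bar h\|\le C$ and $\|U^\top X'\bar h\|\ge c$ w.h.p. Thus
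$$\|DU^\top\xi\|\ge c\quad\text{w.h.p.}\tag{11}$$
Put $f_t=\xi^\top w_t=\theta\langle DU^\top\xi,v^t\rangle$. Then $z_t=\sqrt{m\gamma N_c}\,f_t+g_t$. Given $W$ and $\xi$, the expected reward of an exploitation round is
$$\mu\sum_tf_t\,\mathbb E\,\mathrm{sign}(z_t)=\mu\sum_t|f_t|\Big(2\Phi\big(\sqrt{m\gamma N_c}\,|f_t|\big)-1\Big).$$
By the uniform law of large numbers for slabs in $\mathbb R^r$, w.h.p. every unit vector $b$ satisfies $|b^\top v^t|\ge1/(2\sqrt T)$ for at least half the tasks. By (11), half the tasks then have $|f_t|\ge c\theta/\sqrt T$. Since $m\ge1$ and $N_c\theta^2/T=\kappa$, the reward is at least $c\mu\theta\sqrt T\ge cG$. ∎

## F PROOF OF THEOREM 2

Write $W=\theta uv^\top$. Then $G=\mu\theta\,\mathbb E\|u\|\,\mathbb E\|v\|_1\sim2\theta\sqrt{T\log K/\pi}$. By (1), it suffices to determine the best value of $\sum_n\mathrm{eff}_n$.

**Lower bound on regret.** Let $n=sN_c\le N$. Given $v$ and $\mathcal F_{n-1}$, the vector $u$ is Gaussian, with some mean $\widehat u$ and with precision
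$$\Xi=dI+\theta^2\sum_tv_t^2\sum_{i<n}x_{t,i}x_{t,i}^\top.$$
We have $\|x_{t,i}\|^2\le\max_{x\in\mathcal D_{t,i}}\|x\|^2$. This maximum is independent of $v$ and has mean $(1+o(1))d$ by (3). So $\mathbb E\operatorname{tr}\Xi\le d^2(1+s/\kappa+o(1))$. By Jensen's inequality,
$$\mathbb E\|\widehat u\|^2=1-\mathbb E\operatorname{tr}\Xi^{-1}\le1-\frac{d^2}{\mathbb E\operatorname{tr}\Xi}\le\frac s{s+\kappa}+o(1).$$
The expected reward at round $n$ is at most $\mu\theta\,\mathbb E[\|v\|_1\|\widehat u\|]$. Cauchy–Schwarz and $\mathbb E\|v\|_1^2\sim(\mathbb E\|v\|_1)^2$ give
$$\mathrm{eff}_n\le\sqrt{s/(s+\kappa)}+o(1),$$
uniformly in $n\le N$ and in the policy. Use this for $n>(s_*-\gamma)N_c$, use Theorem 1(a) for the earlier rounds, and let $\gamma\to0$.

**Upper bound on regret.** Run the first two stages of Algorithm 1. Then continue with batches of size $\gamma$, extracting a snapshot of level $\gamma$ from each. In each batch be greedy for $\xi z^\top$, where $z$ is the probe from the lock stage, $\xi=Xz/\|Xz\|$, and $X$ pools all snapshots so far.

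By (11), the signal part of $z$ is a multiple of $v$ with norm at least $c\sqrt{md}$ w.h.p. Since $m\to\infty$, the vector $\bar z=z/\|z\|$ is within $o_P(1)$ of $v$ or of $-v$. The sign cancels in $\xi z^\top$, so assume the former.

Let $a$ be the level of $X$. Since $\|X\|=O_P(1)$,
$$X\bar z=\sqrt a\,u+Zv/\sqrt{\bar d}+o_P(1).$$
The noise term has squared norm $\kappa+o_P(1)$, and its inner product with $u$ is $o_P(1)$. Hence $u^\top\xi=\sqrt{a/(a+\kappa)}+o_P(1)$. Moreover,
$$\sum_tv_t\,\mathrm{sign}(z_t)\ge\|v\|_1-2\sqrt T\,\|\bar z-v\|=(1-o_P(1))\|v\|_1.$$
So $\mathrm{eff}_n\ge\sqrt{a/(a+\kappa)}-o(1)$ throughout the batch.

Every earlier batch but one contributed a snapshot of its own size, so $n/N_c\le(1+\gamma)(a+2\gamma)+o(1)$. Before round $(s_*-\gamma)N_c$ the efficiency is $o(1)$ in modulus, by Theorem 1(a). From then until the end of the lock stage it is at least $-1$. Letting $\gamma\to0$ and then $s_0\to s_*$ matches the lower bound. ∎

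## G PROOF OF THEOREM 3

We repeat Appendix D, with $s+4\gamma<1$ and $3\gamma<\epsilon$, using a smaller envelope. For a $\nu$-batched policy, $H_{t,n}$ does not depend on $n$ within an interval.

Call epoch $e$ *quiet* if $1<e<\bar e$ and epochs $e-1$ and $e$ lie in the same interval. At most $2\nu$ epochs are not quiet, and they are deterministic. In a quiet epoch, $\overline H_e$ is a positive multiple of $\overline H_{e-1}$. Choosing the same eigenvectors gives $\mathcal S_{e+1}=\mathcal S_e$.

For quiet $e$, replace the last rule in (6) by $q_{e+1}=q_e$. The condition $\|P_{e+1}U\|^2\le q_{e+1}$ then holds automatically on $\mathcal H_{e-1}$, and Steps 4 and 5 are otherwise unchanged.

If $e<e'$ are consecutive non-quiet epochs, then $q_{e+1}=\dots=q_{e'}=p_e$. Hence $B_{e'}\le B_e\big(1+C\bar m(e'-e)/k\big)$. The gaps $e'-e$ sum to at most $k$, so the AM–GM inequality gives
$$B_{\bar e}\le k^3\Big(1+\frac{C\log d}\nu\Big)^{2\nu}=d^{3\gamma+o(1)},$$
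because $\nu=o(\log d)$. Thus $\|U^\top\xi\|^2\le d^{-1+\epsilon}$ w.h.p. for every $s<1$. Step 6 gives the claim on the efficiency. ∎
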